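# Sharp Dwell-Time Exponents under Packet Loss for Anti-Collocated Control of Strongly Coupled $2\times2$ Linear Hyperbolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observer-based performance-barrier event-triggered control (P-ETC) stabilizes a $2\times2$ linear hyperbolic PDE from an anti-collocated measurement when every update reaches the actuator. We determine how much dwell-time can be kept when updates may be lost without acknowledgment. Consider unit transport speeds, a large constant symmetric coupling $\Lambda$, and reflection coefficients with $|q|,|\rho|\le1$ and $0<|\rho q|<1$. Over a perfect link, P-ETC can be tuned to a minimum dwell-time of order $\Lambda^{-3}$. If losses are only known to be at least $L$ apart, with $0<L\le1$, the largest minimum dwell-time of any deterministic causal controller that keeps the loop bounded is $e^{-\sqrt3\Lambda/2}$, up to powers of $\Lambda$. P-ETC attains this order once each update is sent as a short ramp. For $L>1$, a polynomial dwell-time is again possible. For mean-square stabilization under independent losses of any fixed probability in $(0,1)$, the optimal order is $e^{-2\Lambda/\sqrt3}$. Unequal speeds and delayed acknowledgments are also treated.

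## I. Introduction

In event-triggered control, the input is held constant until a triggering rule calls for an update [2], [3]. A design is judged largely by the times between updates, whose guaranteed lower bound is the minimum dwell-time (MDT).

For $2\times2$ linear hyperbolic PDEs, the backstepping feedback of [4] was given an observer-based event-triggered implementation in [5], and global exponential stability (GES) was obtained in [6]. Performance barriers, introduced in [7] and applied to traffic flow in [8], postpone events by allowing the Lyapunov function to increase. Somathilake and Diagne [1] built such a barrier from observer states, with the sensor and the actuator at opposite ends of the domain. Their motivation is networked control, and their proof uses the fact that the observer error does not depend on the events. The abstract theory in [9] rests on the same decoupling.

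A lost packet breaks this decoupling, and an anti-collocated sensor sees nothing of the loss for a full transit time. For finite-dimensional plants, [10] gives event-triggered designs that tolerate losses with or without acknowledgments. Mean-square limits for discrete-time plants appear in [11], [12], and with a delay in [13]. For the present PDEs, [14] shows that $|\rho q|<1$ permits some positive delay margin. We know of no earlier bound on the dwell-time that an arbitrary controller can achieve for these PDEs under loss.

In this article, we prove such bounds and match them by constructions. The general estimates allow variable coefficients, with a sign condition on the step response for the converse. For constant symmetric coupling $\Lambda\to\infty$ and reflection coefficients as in the abstract, the two sides agree up to powers of $\Lambda$. Let the round-trip time be $2$, let $D$ be the time needed to learn of a loss, and let $\vartheta=\sqrt{D(D+2)}$.

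| Losses | Largest possible MDT |
|---|---|
| at least $L$ apart, $L>D$ | at least of order $1/\Lambda$ |
| at least $L$ apart, $0<L\le D$ | $\Lambda^{O(1)}e^{-\vartheta\Lambda/2}$ |
| independent, in mean square | $\Lambda^{O(1)}e^{-2\vartheta\Lambda/3}$ |

The second line is attained by the observer, gain and trigger of [1] with ramped transmission. No redesign can improve on that combination by more than a power of $\Lambda$.

Section II formulates the problem. Sections III and IV give the converse bounds and the constructions. Section V evaluates both for strong coupling, and Section VI concludes.

### A. Notations

We write $\|\cdot\|$ for $L^2$ norms, $\zeta[t]=\zeta(\cdot,t)$, $*$ for convolution on $\mathbb R_{\ge0}$, and $\mathcal L$ for the Laplace transform. Inputs vanish at negative times. Constants $C$ never depend on the initial state or on the losses.

## II. Preliminaries and Problem Statement

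On $x\in[0,1]$, consider
$$
\begin{aligned}
&\partial_tu=-\lambda_1(x)\partial_xu+c_1(x)v,\qquad \partial_tv=\lambda_2(x)\partial_xv+c_2(x)u,\\
&u(0,t)=qv(0,t),\qquad v(1,t)=\rho u(1,t)+U^a(t),\qquad y(t)=v(0,t).
\end{aligned}\tag{1}
$$
The speeds $\lambda_i>0$ are $\mathcal C^1$, the couplings $c_i$ are continuous, $r=\rho q\ne0$, and the initial state is in $L^2$. The signal $U^a$ is the input actually applied. Put $\phi_i(x)=\int_0^x\lambda_i^{-1}$. Choose the time unit so that $\phi_1(1)+\phi_2(1)=2$, and write $\phi=\phi_2(1)$.

### A. Scalar Form

By [4], a boundedly invertible Volterra transformation takes (1) into $\partial_t\alpha=-\lambda_1\partial_x\alpha$ and $\partial_t\beta=\lambda_2\partial_x\beta$, with $\beta(0,t)=y(t)$, $\alpha(0,t)=qy(t)$ and
$$\beta(1,t)=\rho\alpha(1,t)-\int_0^1(N^\alpha\alpha+N^\beta\beta)\,dx+U^a(t).$$
Here $N^\alpha,N^\beta$ are the feedback gains of [1]. Following the reduction to a delay equation in [14], we join the two components:
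$$
\begin{aligned}
\zeta(\phi-\phi_2(x),t)&=\beta(x,t),& n(\phi-\phi_2(x))&=\lambda_2(x)N^\beta(x),\\
\zeta(\phi+\phi_1(x),t)&=\alpha(x,t)/q,& n(\phi+\phi_1(x))&=q\lambda_1(x)N^\alpha(x).
\end{aligned}
$$
Then $\|\zeta[t]\|$ is equivalent to $\|(u,v)[t]\|$, and on $\xi\in(0,2)$,
$$\partial_t\zeta+\partial_\xi\zeta=0,\qquad \zeta(0,t)=r\zeta(2,t)-\int_0^2n\zeta\,d\xi+U^a(t),\qquad y(t)=\zeta(\phi,t).\tag{2}$$

**Assumption 1.** $|r|<1$ and $n\in H^1(0,2)$.

This assumption is in force throughout. Its second part is the regularity used in [1, Lemma 1].

With $z(t)=\zeta(0,t)$, we have
$$F\,\mathcal Lz=\mathcal LU^a+\mathcal L\varphi,\qquad F(s)=1-re^{-2s}+\int_0^2n(\xi)e^{-s\xi}d\xi,\tag{3}$$
where $\varphi\in L^2(0,2)$ is a bounded linear function of $\zeta[0]$.

Let $G$ solve $G+n*G=1$ on $[0,2)$. Thus $G(t)$ is the unit step response of $y$ at time $t+\phi$. For a fixed $D\in(0,\phi]$, set
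$$g=G',\qquad\Gamma=\max_{[0,D]}|G|,\qquad K=\max\{1,|n(0)|+\|n'\|_{L^1}\}.$$
Differentiating the equation for $G$ in two ways gives
$$g+n+n*g=0,\qquad |g|=|n(0)G+n'*G|\le K\Gamma\quad\text{on }[0,D].\tag{4}$$

### B. The Lossy Link

A controller sends real values $U_k$ at times $T_0<T_1<\cdots$. Each packet is either delivered at once or lost. The actuator holds the last delivered value, starting from zero. The controller *has MDT $\tau$* if always $T_{k+1}-T_k\ge\tau$, with repeated packets counted. It *has rate $R\ge1$* if it sends at most $R$ packets in every interval $(t-1,t]$.

Controllers are deterministic and causal, but otherwise arbitrary. At time $t$ they may use $y|_{[0,t]}$ and the fates of the packets sent up to time $t-D$. A link without acknowledgments is covered by $D=\phi$, and in that case our constructions use only $y$. Since $y$ responds to $U^a$ with delay $\phi\ge D$, every controller has the following property.

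**(C)** For a fixed initial state, the packets sent before $T_k+D$ do not depend on the fates of packets $k,k+1,\dots$.

We study two objectives, each required for all initial states.

* A controller *tolerates $L$-spaced losses* if $\sup_t\|\zeta[t]\|+\sup_k|U_k|<\infty$ whenever any two lost packets are sent at least $L$ apart.
* It *tolerates loss probability $p\in(0,1)$* if $\mathbb E\big[\int_0^\infty\|\zeta[t]\|^2dt+\sum_kU_k^2\big]<\infty$ when packets are lost independently with probability $p$.

Let $\tau_L^*$ and $\tau_p^*$ be the suprema of the MDTs of such controllers.

## III. Limits on the Dwell-Time of Every Controller

Define
$$\underline F=\sup_{\sigma\in[1,2]}\inf_{\omega\in\mathbb R}|F(\sigma+i\omega)|,\qquad \Xi=\frac{\underline F\,\Gamma}{4e^4\sqrt K},\qquad \ell=\frac1{4K}.$$
The first lemma shows that an input error left uncorrected for time $D$ forces a correction about $\Xi$ times as large.

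**Lemma 1.** Suppose $G\ge0$ on $[0,D]$ and $\Xi>1$. Let an input $X\in L^2_{\rm loc}$, nonnegative on $[0,D)$, drive (2) from rest, with $\int_0^\infty e^{-t}\|\zeta[t]\|^2dt<\infty$. Then
$$\int_0^\infty e^{-t}|X|\,dt\ge\Xi\int_0^\ell X\,dt.\tag{5}$$

*Proof.* Assume the left side is finite, and let $Z=1*z$. For $\sigma\in[1,2]$, equation (3), Plancherel's theorem and Young's convolution inequality give
$$\inf_\omega|F(\sigma+i\omega)|\,\|e^{-\sigma t}Z\|\le\|e^{-\sigma t}(1*X)\|\le\int_0^\infty e^{-t}|X|\,dt.$$
The Riemann–Lebesgue lemma gives $\underline F\le1$, so $\Gamma>2$. Choose $t^*\le D$ with $G(t^*)=\Gamma$. By (4) and $G(0)=1$, we have $t^*\ge2\ell$ and $G\ge\Gamma/2$ on $[t^*-2\ell,t^*]$.

On $[0,D]$ we have $Z=G*X$, with both factors nonnegative. Hence $Z\ge\frac\Gamma2\int_0^\ell X$ on $[t^*-\ell,t^*]$. Therefore $\|e^{-\sigma t}Z\|\ge e^{-4}\sqrt\ell\,\frac\Gamma2\int_0^\ell X$, and (5) follows. ∎

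**Theorem 1.** Suppose $G\ge0$ on $[0,D]$ and $\Xi>1$. Consider a controller with MDT $\tau$ and rate $R$, and put $\tau'=\min\{\tau,\ell\}$.

(a) If it tolerates $L$-spaced losses for some $L\le D$, then $\Xi\tau'\le10R$. In particular, $\tau'^2\le20/\Xi$.

(b) If it tolerates loss probability $p$, then $p(1-p)\Xi^2\tau'^2\le2R$. In particular, $\tau'^3\le4/(p(1-p)\Xi^2)$.

*Proof.* The second claims follow from the first because $2/\tau'$ is always a valid rate.

The input $X=\mathbf 1_{[0,\ell)}$ violates (5). The state it produces at time $\ell$ therefore has a free response that is neither bounded nor square integrable. Fix this state as the initial state. Write $\delta_k=U_k-U^a(T_k^-)$ for the jump requested by packet $k$.

(a) Suppose $\Xi\tau'>10R$. Call packet $k$ of a run *exposed* if $\delta_k\ne0$ and all lost packets of that run are sent no later than $T_k-D$. The loss-free run has an exposed packet, since its input cannot be identically zero.

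Given an admissible run with exposed packet $k$, form a second run by also losing packet $k$. This run is admissible because $L\le D$. Let $\delta_kX(t)$ be the first applied input minus the second, at time $T_k+t$. By (C), on $[0,D)$ the function $X$ equals $1$ until the next packet and $0$ afterwards. Both runs are bounded, so Lemma 1 gives $\int e^{-t}|X|\ge\Xi\tau'$.

Suppose every packet $i$ sent from time $T_k+D$ on, in either run, had $|\delta_i|\le2|\delta_k|$. Then $|X(t)|\le1+4R(1+t)$, so $\int e^{-t}|X|\le10R$, a contradiction. Hence one of the two runs has an exposed packet, sent at least $D$ later, whose jump is more than twice as large.

Now iterate. Each step leaves the run unchanged before the current exposed packet, and the times of these packets tend to infinity. The runs therefore converge to an admissible run with unbounded $\delta_k$. Its packet values are unbounded, a contradiction.

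(b) Let $\iota_k$ be the loss indicators and $\mathcal F_k$ the filtration they generate. Put $U_k=\delta_k=0$ for packets that are never sent. Both quantities are $\mathcal F_{k-1}$-measurable. For a packet that is sent,
$$U^a(T_k^-)^2=\sum_{i<k}U_i^2(1-\iota_i)\iota_{i+1}\cdots\iota_{k-1}.$$
Consequently $\Sigma:=\mathbb E\sum\delta_k^2\le4\,\mathbb E\sum U_k^2<\infty$. Our choice of initial state gives $\Sigma>0$.

On an atom of $\mathcal F_{k-1}$ with $\delta_k\neq0$, define $X_k$ by
$$\delta_kX_k(t)=\mathbb E[U^a(T_k+t)\mid\mathcal F_{k-1},\iota_k=0]-\mathbb E[U^a(T_k+t)\mid\mathcal F_{k-1},\iota_k=1].$$
By linearity, this input drives (2) from rest along a difference of conditional mean states, which is square integrable. By (C), on $[0,D)$ we have $X_k=p^i$ between packets $k+i$ and $k+i+1$.

Write $\nabla X=X-X(\cdot-1)$. Lemma 1, the identity $X_k=\sum_{i\ge0}\nabla X_k(\cdot-i)$ and the Cauchy–Schwarz inequality give
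$$\Xi\tau'\le\int_0^\infty e^{-t}|X_k|\,dt\le\frac{\|\nabla X_k\|}{\sqrt2(1-e^{-1})}\le\sqrt2\,\|\nabla X_k\|.$$

Since $\nabla U^a(t)$ is the sum of the jumps of $U^a$ in $(t-1,t]$, we have $\|\nabla U^a\|^2\le R\sum\delta_k^2$. Regard $\nabla U^a$ as an $L^2$-valued random variable. Where $\delta_k\ne0$, its $k$th martingale increment is $(p-\iota_k)\delta_k\nabla X_k(\cdot-T_k)$. The increments are orthogonal, so
$$R\Sigma\ge\mathbb E\|\nabla U^a\|^2\ge\tfrac12p(1-p)\Xi^2\tau'^2\,\Sigma.$$
Divide by $\Sigma$. ∎

The proof uses only (C), so it applies even to controllers that know the initial state. The condition $G\ge0$ holds whenever $c_1,c_2\ge0$ and $q,\rho>0$, because (1) then preserves positivity.

## IV. Performance-Barrier Event-Triggered Control over a Lossy Link

### A. The Observer

The observer uses the signal $\zeta(D,t)$, which is $y(t)$ when $D=\phi$. When $D<\phi$, equation (2) determines this signal for $t\ge2$ from $y|_{[t-2,t]}$ and the acknowledged input. In that case the controller is silent until time $2$, which we take as the new origin.

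Let $U$ be the *planned* input, and let $w=U^a-U$. Starting from $\hat\zeta[0]=0$, define
$$
\begin{aligned}
&\partial_t\hat\zeta+\partial_\xi\hat\zeta=g(D-\xi)\mathbf 1_{\{\xi<D\}}\tilde y(t)\quad(\xi\ne D),\qquad \tilde y(t)=\zeta(D,t)-\hat\zeta(D^-,t),\\
&\hat\zeta(D^+,t)=\zeta(D,t),\qquad \hat\zeta(0,t)=r\hat\zeta(2,t)+U(t)-U^c(t),\qquad U^c=\int_0^2n\hat\zeta\,d\xi .
\end{aligned}\tag{6}
$$

**Lemma 2.** We have $\tilde y=\tilde y_0+w(\cdot-D)$, where $\tilde y_0$ depends only on $\zeta[0]$, is supported in $[0,2]$, and satisfies $\|\tilde y_0\|\le C\|\zeta[0]\|$. The error $\tilde\zeta=\zeta-\hat\zeta$ satisfies
$$\|\tilde\zeta[t]\|\le C\big(\|\zeta[0]\|\mathbf 1_{\{t\le2\}}+\|w\|_{L^2(t-D,t)}\big).$$
For $D=\phi$, (6) is the observer of [1].

*Proof.* On $(D,2)$ the error is transported with zero inflow, so it vanishes after time $2-D$. On $(0,D)$, use the invertible Volterra transformation
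$$\psi(\xi,t)=\tilde\zeta(\xi,t)+\int_0^{D-\xi}n(x)\tilde\zeta(\xi+x,t)\,dx.$$
By (4), $\partial_t\psi+\partial_\xi\psi=-(g+n+n*g)(D-\xi)\,\tilde y=0$. The boundary values are
$$\psi(0,t)=w(t)+r\tilde\zeta(2,t)-\int_D^2n\tilde\zeta\,d\xi,\qquad\psi(D,t)=\tilde y(t).$$
This proves the first two claims.

In our coordinates, the observer of [1] has the form (6) with some injection profile $\pi(\xi)$. Start from rest with $U=0$ and $w=\varepsilon^{-1}\mathbf 1_{[0,\varepsilon]}$. The error target system of [1] is pure transport, and $w$ enters it only through $\tilde\beta(1,t)=\rho\tilde\alpha(1,t)+w(t)$. Hence $\tilde y=w(\cdot-\phi)$ and $\hat\zeta[\phi+\varepsilon]=\zeta[\phi+\varepsilon]$. Letting $\varepsilon\to0$ at a fixed $\xi\notin\{0,\phi\}$ gives $\pi(\xi)=g(\phi-\xi)\mathbf 1_{\{\xi<\phi\}}$. ∎

### B. The Triggering Mechanism

Choose $\chi>1$ and $\mu>\gamma>0$ with $\chi^2r^2<e^{-2\mu}$, and let $\chi'=\chi/(\chi-1)$. Choose $\eta,a_1\ge\gamma$, $\kappa,a_2>0$, $c\ge0$ and $\omega_1>\omega_0>0$. Let
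$$
\begin{aligned}
&P\ge n(0)^2+(rn(0)-n(2))^2+\|n'\|^2,\\
&A\ge\Big(\kappa+\frac P{a_2}\Big)\max\Big\{\frac1{e^{-2\mu}-\chi^2r^2},\frac{e^{2\mu}}{\mu-\gamma}\Big\},\\
&a_0=\chi\chi'A+\frac P{a_2},\qquad\theta=a_2\omega_0^2+a_1\omega_0+a_0,\qquad\tau_0=\int_{\omega_0}^{\omega_1}\frac{ds}{a_2s^2+a_1s+a_0}.
\end{aligned}
$$
We take the parameters so that $\tau_0\le1$.

**Definition 1.** Let $t_0=0$, and let $d(t)=U^c(t_j)-U^c(t)$ on $[t_j,t_{j+1})$. Events occur at
$$t_{j+1}=\inf\{t\ge t_j+\tau_0:m(t)<0\},$$
where $m(0)=0$, $m(t_j)=\omega_0d(t_j^-)^2$ for $j\ge1$, and
$$\dot m=-\eta m+Q+c(B-\hat V)-\theta d^2\mathbf 1_{\{t>t_j+\tau_0\}}.$$
Here $Q$ is a fixed quadratic form with $0\le Q\le\kappa(\|\hat\zeta\|^2+\hat\zeta(2,t)^2+\tilde y^2)$. The Lyapunov function and the barrier are
$$\hat V=V_1+fd^2+m,\qquad B(t)=\sup_{t'\le t}e^{-\gamma(t-t')}\hat V(t'),$$
$$V_1=\chi A\int_0^De^{-\mu\xi}\hat\zeta^2d\xi+A\int_D^2e^{-\mu\xi}\hat\zeta^2d\xi.$$
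The clock $f$ is reset to $\omega_1$ at each event. It obeys $\dot f=-(a_2f^2+a_1f+a_0)$ for time $\tau_0$, and then stays at $\omega_0$.

The planned input moves from $U^c(t_{j-1})$ to $U^c(t_j)$ in $M$ equal steps, at the times $t_j+i\tau$ for $0\le i<M$. In the *periodic variant*, $t_j=j\tau_0$ and $m\equiv0$.

For $D=\phi$, $\chi=2$ and $M=1$, this is the mechanism of [1], whose clock comes from [6], with its constants regrouped. Put
$$h^2=\frac{e^{3\gamma}}{\omega_0},\qquad b=(\sqrt{2\chi A}+\sqrt{\omega_1})K\Gamma,\qquad\epsilon=\min\Big\{\frac{\tau_0}2,\frac{\gamma\tau_0}{20a_0h^2}\Big\}.$$
The next lemma adapts the Lyapunov computation of [1]. The large constant $\Gamma$ must multiply $|\tilde y|$ rather than $\tilde y^2$ for the exponents to come out sharp.

**Lemma 3.** Let $M\tau\le\epsilon$, $\mathcal R=\bigcup_{j\ge1}[t_j,t_j+M\tau)$ and $\Delta_j=U^c(t_j)-U^c(t_{j-1})$. In both variants, for any $\tilde y\in L^2_{\rm loc}$,
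$$\Delta_j^2\le B(t_j)/\omega_0\le h^2B(t)\qquad(t_j\le t\le t_j+3),\tag{7}$$
$$\dot B\le(-\gamma+3a_0h^2\mathbf 1_{\mathcal R})B+2b\sqrt B\,|\tilde y|+2a_0\tilde y^2\quad\text{a.e.}\tag{8}$$

*Proof.* Solutions are constructed along characteristics, one hold interval at a time. Their traces are in $L^2_{\rm loc}$, and $V_1$ and $U^c$ are locally absolutely continuous.

Since $Q\ge0$ and $B\ge\hat V$, the rule keeps $m\ge0$ and gives $m(t_j^-)=0$. Thus $\hat V$ is continuous. In the periodic variant it can only jump down. Now (7) follows from $\Delta_j=-d(t_j^-)$ and the monotonicity of $e^{\gamma t}B$.

Let $l=U-U^c(t_j)$ on $[t_j,t_{j+1})$. Then
$$\hat\zeta(0,t)=r\hat\zeta(2,t)+d+l,\qquad\hat\zeta(D^+,t)=\hat\zeta(D^-,t)+\tilde y.$$
Integrating by parts and using $(x_1+x_2)^2\le\chi x_1^2+\chi'x_2^2$ at both points gives
$$
\begin{aligned}
\dot V_1\le{}&-\mu V_1-A(e^{-2\mu}-\chi^2r^2)\hat\zeta(2,t)^2+\chi\chi'A(d+l)^2\\
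&+\chi'A\tilde y^2+2\sqrt{2\chi A}\,K\Gamma\sqrt{V_1}\,|\tilde y|.
\end{aligned}
$$
By (4) and (6), $\dot U^c=Y-g(D)\tilde y$, where
$$Y=n(0)(d+l)+(rn(0)-n(2))\hat\zeta(2,t)+\int_0^2n'\hat\zeta\,d\xi.$$
Hence $Y^2\le P\big((d+l)^2+\hat\zeta(2,t)^2+\|\hat\zeta\|^2\big)$, and
$$\tfrac{d}{dt}(fd^2)\le(\dot f+a_2f^2)d^2+Y^2/a_2+2\sqrt{\omega_1}K\Gamma\sqrt{fd^2}\,|\tilde y|.$$
Add $\dot m$. The choice of $A$ absorbs the terms in $\hat\zeta(2,t)^2$ and $\|\hat\zeta\|^2$, and gives $\chi'A+\kappa\le2a_0$. In both phases of the clock, we obtain
$$\dot{\hat V}\le-\gamma\hat V+c(B-\hat V)+a_0(2dl+l^2)+2b\sqrt{\hat V}|\tilde y|+2a_0\tilde y^2.$$
In the periodic variant the same inequality holds with $c=0$.

We have $|d|\le h\sqrt B$ and, by (7), $|l|\le h\sqrt B\,\mathbf 1_{\mathcal R}$. The running supremum $B$ is locally absolutely continuous. Almost everywhere, either $B>\hat V$ and $\dot B=-\gamma B$, or $B=\hat V$ and $\dot B=\dot{\hat V}$. Both cases give (8). ∎

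**Theorem 2.** At each event of Definition 1, send the $M+1$ packets $U(t_j+i\tau)$, $0\le i\le M$, at the times $t_j+i\tau$. Suppose that
$$M\tau\le\epsilon,\qquad M\tau<L,\qquad\frac\tau M\le\frac{\gamma\tau_0}{8bh}.\tag{9}$$
This controller has MDT $\tau$ and rate $6M/\tau_0$. For every $c\ge0$ and all $L$-spaced losses,
$$\|\zeta[t]\|+|U(t)|\le Ce^{-\gamma t/4}\|\zeta[0]\|.$$

*Proof.* Bursts last at most $\tau_0/2$ and start at least $\tau_0$ apart. This gives the MDT and the rate.

Each burst loses at most one packet, and its last two packets are equal. So the actuator holds $U^c(t_j)$ at the end of burst $j$. The burst contributes to $w$ at most one pulse, of height $|\Delta_j|/M$ and length $\tau$. By (7), $|w(t-D)|\le h\sqrt{B(t)}/M$ on the delayed pulse.

On $[0,2]$, Lemma 2 and (8) give $\dot B\le C(B+\tilde y_0^2)$, so $B\le C\|\zeta[0]\|^2$ there. For $t\ge2$, (8) takes the form $\dot B\le(-\gamma+a(t))B$ with $a\ge0$. By (9), each event contributes to $\int a$ at most
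$$3a_0h^2M\tau+\frac{2bh\tau}M+\frac{2a_0h^2\tau}{M^2}\le\frac{\gamma\tau_0}2.$$
There are at most $t/\tau_0$ events in $(0,t]$. Thus $B(t)\le Ce^{-\gamma t/2}\|\zeta[0]\|^2$. This bounds $\hat\zeta$, $U$ and $w$, and Lemma 2 bounds $\tilde\zeta$. ∎

Over a perfect link, one packet per event suffices. Then $l=w=0$, and the argument recovers the exponential decay of [1] with MDT $\tau_0$.

### C. Independent Losses

Use the periodic variant, with $\tau_0/\tau$ an integer. Let $\sigma_k$ be the step of $U$ at time $k\tau$. At every time $k\tau$, send
$$U_k=U(k\tau)+\frac p{1-p}\sigma_k.$$
The second term cancels the mean effect of the losses. The proof below is a mean-square small-gain argument of the kind used in [11].

**Theorem 3.** There is $C_*$, depending only on $p$ and $\gamma$, with the following property. If
$$M\tau\le\epsilon,\qquad pe^{\gamma\tau}\le1,\qquad C_*(b^2\tau^2+a_0\tau)\le M\omega_0\tau_0,\tag{10}$$
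then this controller tolerates loss probability $p$, and $\mathbb E\|\zeta[t]\|^2\le Ce^{-\gamma t/2}\|\zeta[0]\|^2$.

*Proof.* Constants $C'$ depend only on $p$ and $\gamma$. The errors $w_k=w(k\tau)$ satisfy
$$w_k=\iota_kw_{k-1}+\frac{p-\iota_k}{1-p}\sigma_k=pw_{k-1}+\nu_k,\qquad \nu_k=(\iota_k-p)\Big(w_{k-1}-\frac{\sigma_k}{1-p}\Big).$$
The $\nu_k$ are martingale differences. Define $[x]_N=\mathbb E\sum_{k\le N}e^{\gamma k\tau/2}x_k^2$, which is finite for each of these sequences. The first recursion, Minkowski's inequality and $\sqrt p\,e^{\gamma\tau/4}\le p^{1/4}<1$ give
$$[w]_N+[\nu]_N\le C'[\sigma]_N.\tag{11}$$

The controller is a linear system with input $\tilde y$. A single unit value of $\nu_k$ produces $\tilde y=p^i$ on $[t_*+i\tau,t_*+(i+1)\tau)$, $i\ge0$, where $t_*=k\tau+D$. To bound the response, set $\Phi(t)=\exp\int_{t_*}^t(\gamma-3a_0h^2\mathbf 1_{\mathcal R})$. The choice of $\epsilon$ gives
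$$e^{-\gamma/2}e^{3\gamma(t-t_*)/4}\le\Phi(t)\le e^{\gamma(t-t_*)}.$$
Hence $\int\sqrt\Phi\,|\tilde y|+\int\Phi\tilde y^2\le C'\tau$. Integrating (8), the supremum $\bar B$ of $\Phi B$ over any interval $[t_*,t]$ satisfies $\bar B\le C'(b\tau\sqrt{\bar B}+a_0\tau)$. Therefore
$$B(t)\le C'(b^2\tau^2+a_0\tau)e^{-3\gamma(t-t_*)/4}.\tag{12}$$
In the same way, the response to $\tilde y_0$ has $B(t)\le C\|\zeta[0]\|^2e^{-3\gamma t/4}$.

By (7), the squared steps of ramp $j$ sum to at most $B(t_j)/(M\omega_0)$. Sum (12) over the events and superpose the responses, using the orthogonality of the $\nu_k$. This yields
$$[\sigma]_N\le C\|\zeta[0]\|^2+C'\,\frac{b^2\tau^2+a_0\tau}{M\omega_0\tau_0}\,[\nu]_N.$$
For $C_*$ large, this inequality and (11) bound $[\sigma]_N$, $[w]_N$ and $[\nu]_N$ by $C\|\zeta[0]\|^2$, uniformly in $N$.

Superposition and (12) now give $\mathbb E\|\hat\zeta[t]\|^2\le Ce^{-\gamma t/2}\|\zeta[0]\|^2$. Each packet is a bounded linear combination of two recent values of $U^c$, and Lemma 2 bounds $\tilde\zeta$. ∎

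### D. Widely Spaced Losses

The condition $L\le D$ in Theorem 1(a) cannot be relaxed. Since $|r|<1$, the function $F$ has finitely many zeros in $\operatorname{Re}s\ge0$. Let $N$ be their number, counted with multiplicity.

**Proposition 1.** Let $L>D$. For all but countably many $\tau\le\min\{D,(L-D)/(2N+2)\}$, some controller with MDT $\tau$ achieves GES under all $L$-spaced losses.

*Proof.* We use dead-beat control of the unstable modes. The controller waits until time $2$, when $y$ has determined the state. Take that time as the origin.

Consider a burst of $N+1$ packets spaced by $\tau$, starting at time $t'$ and ending with the value zero. Its transform is
$$e^{-st'}\,\frac{1-e^{-s\tau}}s\,\Pi(e^{-s\tau}),$$
where $\Pi$ is any real polynomial of degree less than $N$. For all but countably many $\tau$, the map $s\mapsto e^{-s\tau}$ separates the distinct zeros above, and the middle factor is nonzero at them. By Hermite interpolation, given any known earlier input, such a burst can make the right side of (3) vanish at all $N$ zeros.

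For small $\gamma'>0$, $F$ has no other zeros in $\operatorname{Re}s\ge-\gamma'$, and $1/F$ is bounded there outside a compact set. The Paley–Wiener theorem then gives $e^{\gamma't}z\in L^2$.

Send one such burst at time $0$. At time $t'=(N+1)\tau+D$, the controller knows the applied input. If it is as planned, send nothing more. Otherwise a packet has been lost, so a second burst starting at $t'$ is delivered in full, because $t'+N\tau<L$.

There are finitely many loss patterns. For each, $e^{\gamma't}z$ depends linearly on the initial state, and boundedly by the closed graph theorem. This gives GES. ∎

## V. Strongly Coupled Plants

Fix constant speeds and reflection coefficients, and let
$$c_i=\Lambda\lambda_i,\qquad|q|,|\rho|\le1,\qquad0<|r|<1.\tag{13}$$
Any constant couplings with $c_1c_2>0$ take this form after rescaling $u$, with $\Lambda^2=c_1c_2/(\lambda_1\lambda_2)$. The restrictions on $q$ and $\rho$ refer to the rescaled plant. Implied constants below are independent of $\Lambda$. Related Bessel formulas for backstepping kernels appear in [15].

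**Lemma 4.** Let $\vartheta=\sqrt{D(D+2)}$. For large $\Lambda$, the plants (13) satisfy Assumption 1, $G>0$ on $[0,2)$, and, uniformly in $D$,
$$\|n\|_\infty+K\lesssim\Lambda^2,\quad\|n'\|^2\lesssim\Lambda^6,\quad\Gamma\asymp I_0(\vartheta\Lambda),\quad\underline F\gtrsim\Lambda^{-3},\quad N\lesssim\Lambda.$$
Here $I_0$ is the modified Bessel function.

*Proof.* Solving the Laplace transform of (1) from $x=0$ gives $F=e^{-s}E$, where
$$E=(1-r)\cosh\varkappa+\big((1+r)s-(q+\rho)\Lambda\big)S,\qquad S=\frac{\sinh\varkappa}\varkappa,\qquad\varkappa^2=s^2-\Lambda^2.$$
Substitute $s=\frac\Lambda2(\varsigma^{-1}+\varsigma)$ and $\varkappa=\frac\Lambda2(\varsigma^{-1}-\varsigma)$, with $|\varsigma|<1$. Then
$$F=F_0-e^{-2s}\frac{(q-\varsigma)(\rho-\varsigma)}{1-\varsigma^2}e^{\Lambda\varsigma},\qquad F_0=\frac{(1-q\varsigma)(1-\rho\varsigma)}{1-\varsigma^2}e^{-\Lambda\varsigma}.$$
Terms carrying $e^{-2s}$ do not affect times below $2$. So, on $[0,2)$, $n$ and $G$ are the inverse transforms of $F_0-1$ and $1/(sF_0)$. Both functions are analytic and vanish at infinity, so they can be inverted on a large closed contour. Since $ds=-\varkappa\,d\varsigma/\varsigma$ and the orientation is reversed, inversion amounts to multiplying by $\varkappa e^{st}$ and taking the constant Laurent coefficient in $\varsigma$.

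*The kernel.* Let $\beta_k(t)$ be the coefficient of $\varsigma^k$ in $\exp\big(\frac\Lambda2(t/\varsigma-(2-t)\varsigma)\big)$. Then
$$n=\tfrac\Lambda2\big(\beta_1-(q+\rho)\beta_0+r\beta_{-1}\big),\qquad\beta_k'=\tfrac\Lambda2(\beta_{k+1}+\beta_{k-1}),$$
$$|\beta_k(t)|=\Big(\frac{2-t}t\Big)^{k/2}\Big|J_k\big(\Lambda\sqrt{t(2-t)}\big)\Big|.$$
For $|k|\le2$, the standard Bessel bound $|J_k(x)|\lesssim\min\{x^{|k|},x^{-1/2}\}$ gives $|\beta_k|\lesssim\Lambda^{|k|}$ and $\int_0^2|\beta_k|\lesssim1$. Hence $\|n\|_\infty+\|n'\|_{L^1}\lesssim\Lambda^2$ and $\|n'\|_\infty\lesssim\Lambda^4$. The first two estimates follow.

*The step response.* Integrate on the circle of radius $\varsigma_t=\sqrt{t/(t+2)}\le2^{-1/2}$, and put $x=\Lambda\sqrt{t(t+2)}$. This gives
$$G(t)=\frac1{2\pi}\int_{-\pi}^\pi H(\varsigma_te^{i\psi})e^{x\cos\psi}d\psi,\qquad H(\varsigma)=\frac{(1-\varsigma^2)^2}{(1+\varsigma^2)(1-q\varsigma)(1-\rho\varsigma)}.$$
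We have $|H(\varsigma_te^{i\psi})-H(\varsigma_t)|\lesssim\varsigma_t|\psi|$. The mean of $|\psi|$ under the weight $e^{x\cos\psi}$ is $O(x^{-1/2})$. Thus, uniformly on $(0,2)$,
$$G(t)=I_0(x)\big(H(\varsigma_t)+O(\Lambda^{-1/2})\big).$$
Since $H$ is positive on $[0,2^{-1/2}]$, the claims on $G$ and $\Gamma$ follow.

*The characteristic function.* Let $s=\sigma+i\omega$ with $\sigma\ge0$, and let $\Psi(x)=\sinh(\varkappa x)/\varkappa$ on $[0,1]$. Integration by parts gives $\bar S\cosh\varkappa=\|\Psi'\|^2+\varkappa^2\|\Psi\|^2$. Hence
$$\operatorname{Im}(E\bar S)=\omega\big(2\sigma(1-r)\|\Psi\|^2+(1+r)|S|^2\big),$$
and so $|\omega||S|\lesssim|E|$. The identity $\cosh^2\varkappa-\varkappa^2S^2=1$ gives $1\lesssim|E|+(|s|+\Lambda)|S|$. Therefore
$$|E(s)|\gtrsim\frac{|\omega|}{|s|+\Lambda}.\tag{14}$$

On $|s|\le4$ we have $\varkappa=\pm i\Lambda+O(1/\Lambda)$, so $E$ is uniformly bounded. Its first two derivatives are then bounded on $|s|\le3$, and
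$$E(1+i\varepsilon)=(1-i)E(1)+iE(1+\varepsilon)+O(\varepsilon^2).$$
Take $\varepsilon$ to be a small fixed multiple of $1/\Lambda$. By (14), $|E(\sigma)|\gtrsim\Lambda^{-2}$ for $\sigma=1$ or $\sigma=1+\varepsilon$. On that vertical line, this bound persists while $|\omega|$ is below a small multiple of $\Lambda^{-2}$. For all other $\omega$, (14) gives $|E|\gtrsim\Lambda^{-3}$.

Finally, (14) shows that the zeros with $\sigma\ge0$ are real. They lie in $[0,\Lambda]$, because $1+r-q-\rho=(1-q)(1-\rho)\ge0$. We have $E(2\Lambda)\ge1-r$, and $|E|\le e^{O(\Lambda)}$ on $|s-2\Lambda|\le4\Lambda$. Jensen's formula gives $N\lesssim\Lambda$. ∎

**Theorem 4.** Consider the plants (13), with $D\in(0,\phi]$, $L>0$ and $p\in(0,1)$ fixed. For all sufficiently large $\Lambda$, the following hold.

(a) Over a perfect link, P-ETC can be tuned to an MDT $\tau_0\asymp\Lambda^{-3}$.

(b) If $L>D$, then $\tau_L^*\gtrsim1/\Lambda$.

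(c) If $L\le D$, then
$$\Lambda^{-7}e^{-\vartheta\Lambda/2}\le\tau_L^*\le\Lambda^{3}e^{-\vartheta\Lambda/2}.$$
Every controller that tolerates these losses with MDT $\tau$ and rate $R$ satisfies $R\ge\Lambda^{-5}\tau e^{\vartheta\Lambda}$. Conversely, for every $\tau\le\Lambda^{-7}e^{-\vartheta\Lambda/2}$ and every $c\ge0$, ramped P-ETC achieves GES with MDT $\tau$ and rate $\Lambda^{11}(1+\tau e^{\vartheta\Lambda})$.

(d) Under independent losses,
$$\Lambda^{-7}e^{-2\vartheta\Lambda/3}\le\tau_p^*\le\Lambda^{4}e^{-2\vartheta\Lambda/3}.$$

*Proof.* Lemma 4 and $I_0(x)\sim e^x/\sqrt{2\pi x}$ give $\Xi\gtrsim\Lambda^{-9/2}e^{\vartheta\Lambda}$ and $\ell\gtrsim\Lambda^{-2}$. The bounds of Theorem 1 force $\tau'<\ell$, so $\tau'=\tau$. All the converse claims follow. Proposition 1 gives (b).

For the remaining constructions, fix $\chi,\mu,\gamma,\eta,a_1,a_2,\kappa$. Take $P\asymp A\asymp\Lambda^6$, $\omega_0=\Lambda^3$ and $\omega_1=2\Lambda^3$. Then
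$$a_0\asymp\Lambda^6,\qquad\tau_0\asymp h^2\asymp\Lambda^{-3},\qquad\epsilon\asymp\Lambda^{-6},\qquad b\lesssim\Lambda^5e^{\vartheta\Lambda}.$$
This proves (a).

For (c), let $M=\lceil\tau\Lambda^7e^{\vartheta\Lambda}\rceil$. Then $M\tau\le2\Lambda^{-7}$ and $\tau/M\le\Lambda^{-7}e^{-\vartheta\Lambda}$, whereas $\tau_0/(bh)\gtrsim\Lambda^{-13/2}e^{-\vartheta\Lambda}$. So (9) holds, and Theorem 2 applies.

For (d), choose $\tau$ dividing $\tau_0$ with $1\le\tau\Lambda^7e^{2\vartheta\Lambda/3}\le2$, and let $M=\lfloor\epsilon/\tau\rfloor$. Then
$$\frac{b^2\tau^2+a_0\tau}{M\omega_0\tau_0}\lesssim\Lambda^6(b^2\tau^3+a_0\tau^2)\lesssim\Lambda^{-2}.$$
So (10) holds, and Theorem 3 applies. ∎

For unit speeds and no acknowledgments, $D=1$ and $\vartheta=\sqrt3$, which gives the exponents in the abstract. Every pole has real part at most $\Lambda$, so no single mode grows by more than $e^{\Lambda}$ while a loss goes unnoticed. The larger factor $e^{\sqrt3\Lambda}$ is the size of the response at the sensor at time $2$, the earliest time at which a correction can arrive there.

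The lower bound in (d) is uniform in $D$. If acknowledgments return within time $\Lambda^{-2}$, then $\vartheta\Lambda$ is bounded and a polynomial MDT suffices under random losses. The exponential penalty therefore comes from learning of losses late.

## VI. Conclusion

For the strongly coupled plants (13), the polynomial dwell-time of observer-based P-ETC does not survive random losses, or losses spaced by one transit time, on a link without acknowledgments. No deterministic causal controller avoids this. With ramped transmission, the design of [1] attains the optimal exponent for such spaced losses, and its periodic variant attains it for random losses.

The powers of $\Lambda$ have not been optimized, and the overshoot constants depend on $\Lambda$. Theorem 4 is asymptotic and makes no claim about the mildly coupled example simulated in [1]. Evaluating the exponents for spatially varying couplings is left open.
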